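# THE NON-DISCOUNTED LIMIT OF THE PARETO FRONTIER IN CONTROLLED MARKOV SET-CHAINS

Claude

*Autonomous unpublished manuscript*

**Abstract** Each policy in a controlled Markov set-chain yields an interval of expected rewards. We study the region dominated by the normalized Pareto optimal intervals as the discount factor β tends to 1. The state and action sets are finite, the sets of transition probabilities are arbitrary compact sets, and no ergodicity is assumed. For history-dependent policies we prove that the region converges, that Abel and Cesàro means give the same limit, and that the limit is generated by three explicit rules. For polyhedral chains and policies with announced lotteries, the error is $O(\sqrt{(1-\beta)|\log(1-\beta)|})$, and an example with interval-valued rewards shows that this order is best possible. For deterministic Markov policies, an interval chain with twelve states shows that the limit need not exist.

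## 1. Introduction

When the transition probabilities of a Markov decision process are only known to lie in given sets, a policy has a worst and a best expected reward. Kurano et al. [13], building on Hartfiel's set-chains [9], proposed to compare policies by both ends of this interval. Givan et al. [7] studied a similar model with interval-valued rewards.

Hosaka and Kurano [11] asked what becomes of this problem as β tends to 1. Assuming that all transition matrices are primitive, they found a policy that is Pareto optimal among stationary policies, by optimizing the lower end first and the upper end second. Periodic policies were treated under a contraction condition in [10].

The limit of each end, taken separately, is now understood without ergodicity [8][17][18]. Trade-offs between the two ends have been studied at a fixed discount factor [16], as have refinements of worst-case optimality [1]. We know of no earlier result on the limit of the whole frontier for general chains. Convergence of payoff sets cannot be taken for granted, since equilibrium payoff sets of finite stochastic games may diverge [15].

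This paper determines the limit for history-dependent policies in every finite chain (Theorem 3.1). For polyhedral chains with interval-valued rewards and announced lotteries, it gives the exact worst-case order of convergence (Theorems 4.1 and 4.2). It also shows that for deterministic Markov policies, the class introduced in [11][13], there may be no limit once primitivity is dropped (Theorem 5.1).

Several tools come from elsewhere. Continuation values are used as in Abreu et al. [2]. Monitoring rewards and falling back on a safe policy is an idea found in [6][14]. We also use Blackwell's approachability argument [4] and a decomposition into communicating classes going back to Bather [3]. The counterexample embeds a version of the Big Match [5], and uses Ziliotto's [20] idea that a geometric grid of probabilities causes oscillation.

We now formulate the model. A *chain* consists of finite sets $S$ and $A$ and, for each $(i,a)\in S\times A$, a nonempty compact set $Q(i,a)$ of probability vectors on $S$ and a reward
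$$r(i,a)=(\underline r(i,a),\overline r(i,a)),\qquad 0\le\underline r\le\overline r\le1 .$$
Intervals are identified with pairs and ordered componentwise. The chain is *polyhedral* if every $Q(i,a)$ is a polytope. In [11], $Q(i,a)$ is given by componentwise bounds and $\underline r=\overline r$.

A *policy* π assigns an action $a_t$ to each history $(i_1,\dots,i_t)$. It is *Markov* if $a_t$ depends only on $t$ and $i_t$. A *policy with lotteries* may, before each action, draw a random variable with finitely many values. The outcome is announced, that is, it becomes part of the history. A *scenario* τ assigns to each history a row $p_t\in Q(i_t,a_t)$, which is the law of $i_{t+1}$. Policies and scenarios are defined on all histories, including those of probability zero.

The *weights* θ are either Abel weights $\theta_t=(1-\beta)\beta^{t-1}$ or Cesàro weights $\theta_t=1/N$ $(t\le N)$. Put $|\theta|=\theta_1$ and $m_t=\sum_{k\ge t}\theta_k$. The normalized tail $\theta^t=(\theta_t,\theta_{t+1},\dots)/m_t$ is of the same kind as θ. With $r_t=r(i_t,a_t)$ and $i_1=i$, let $\phi_\theta=(\underline\phi_\theta,\overline\phi_\theta)$, where
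$$\underline\phi_\theta(i,\pi)=\min_\tau E\sum_t\theta_t\underline r_t,\qquad \overline\phi_\theta(i,\pi)=\max_\tau E\sum_t\theta_t\overline r_t .$$
The extrema exist by compactness. For Abel weights we write β in place of θ. For a Markov policy in the model of [11], this is $1-\beta$ times the interval defined there.

**Definition** *The attainable region is*
$$D_\theta(i)=\{z\in[0,1]^2\mid z\le\phi_\theta(i,\pi)\text{ for some policy }\pi\}.$$
*When lotteries are allowed, it is denoted by $\hat D_\theta(i)$.*

The maximal points of these regions are the Pareto optimal intervals, and $\hat D_\theta(i)$ is convex. We write Δ for the Hausdorff distance in the maximum norm.

Section 2 collects preliminary facts. The limit is obtained in Section 3 and the rate in Section 4. Section 5 treats Markov policies and gives a numerical example.

## 2. Preliminaries

Let $v_\theta(i)=\max_\pi\underline\phi_\theta(i,\pi)$. With or without lotteries, this is the usual dynamic programming value for the operator $(Tv)_i=\max_a\{\underline r(i,a)+\min_{q\in Q(i,a)}q\cdot v\}$.

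**Lemma 2.1** ([8][12][18][19]) *There is $g\in[0,1]^S$ such that $v_\theta\to g$ as $|\theta|\to0$. For polyhedral chains, $v_\beta=g+O(1-\beta)$.*

The first assertion is contained in [18, Theorem 3.2], which builds on [8][19]. For the second, Kohlberg's theorem [12] on piecewise affine nonexpansive maps gives $h$ with $T(h+tg)=h+(t+1)g$ for all $t\ge0$. The contraction $v\mapsto T(\beta v)$ therefore moves $h+g/(1-\beta)$ by $O(1-\beta)$, so its fixed point is $g/(1-\beta)+O(1)$.

Fix a policy. Given the history up to the choice of $a_t$, let $x_t$ be the lower end of its continuation under $\theta^t$. Let $\xi_t(j)$ be the value of $x_{t+1}$ if $i_{t+1}=j$, averaged over the next lottery if there is one. A scenario can be chosen separately after each history, so
$$m_tx_t=\theta_t\underline r_t+m_{t+1}\min_{q\in Q(i_t,a_t)}q\cdot\xi_t,\qquad x_t\le v_{\theta^t}(i_t),\qquad \xi_t\le v_{\theta^{t+1}}. \tag{2.1}$$
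The upper end obeys the corresponding recursion with a maximum.

A *move* at $i$ is a triple $e=(i,a,p)$ with $p\in Q(i,a)$. For $c\le1$, we call it *$c$-safe* if
$$g_j\ge c\ \text{ whenever }p_j>0,\qquad \sum_{j:\,p_j=0}q_j(g_j-c)\ge0\ \text{ for all }q\in Q(i,a). \tag{2.2}$$
Thus, given that a transition contradicts $p$, the reward $c$ can still be guaranteed on average. Safety is preserved when $c$ decreases, and all moves are $0$-safe. The set of $c$-safe moves is compact, because removing a state from the support of $p$ adds a nonnegative term to the sum in (2.2).

A *loop* ℓ consists of one move at each state of a set $C\subset S$, such that the rows form an irreducible stochastic matrix on $C$. We regard its stationary distribution $\nu_\ell$ as a measure on moves. Its *gain* $\rho(\ell)\in[0,1]^2$ is the $\nu_\ell$-mean of $r$. Put
$$R(i,c)=\{(0,0)\}\cup\{\rho(\ell)\mid \ell\text{ is a loop through }i\text{ whose moves are }c\text{-safe}\}.$$

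**Lemma 2.2** *Let $\mu\ge0$ be a finitely supported measure on moves with $\sum_{e=(i,a,p)}\mu(e)(p-1_i)=0$, where $1_i$ is the $i$th unit vector. Then μ is a nonnegative combination of measures $\nu_\ell$ of loops contained in its support.*

**Proof.** Every state charged by a row in the support itself carries a move in the support. Choose one such move at each state that carries one. A recurrent class of the resulting matrix gives a loop ℓ. Subtract the largest possible multiple of $\nu_\ell$, and use induction on the size of the support. □

**Lemma 2.3** (i) *If $0\le H_k\le M$, then $\sum_{k=t}^{t'}\theta_k(H_k-H_{k+1})\le M\theta_t$.*

(ii) *If $Z_k$ are martingale differences with $|Z_k|\le M$, then*
$$P\Big(\sup_t\Big|\sum_{k\le t}\theta_kZ_k\Big|>u\Big)\le2\exp\big(-u^2/(2M^2|\theta|)\big).$$

**Proof.** For (i), sum by parts. Part (ii) is the maximal Azuma inequality, since $\sum\theta_k^2\le|\theta|$. □

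We shall apply both parts to terms $H_k-E_kH_{k+1}=(H_k-H_{k+1})+Z_k$, where $E_k$ is conditional expectation at stage $k$.

## 3. Asymptotic Properties of $D_\theta$

Consider families $(D(i))_{i\in S}$ of closed subsets of $[0,1]^2$, each downward closed in the square, which satisfy the following rules.

**(R1)** $(g_i,0)\in D(i)$.

**(R2)** If $a\in A$ and $(x_j,y_j)\in D(j)$ for all $j$, then
$$\Big(\min_{q\in Q(i,a)}q\cdot x,\ \max_{q\in Q(i,a)}q\cdot y\Big)\in D(i).$$

**(R3)** If $(x,y)\in D(i)$, $x\le c\le1$, $\rho=(\underline\rho,\overline\rho)\in R(i,c)$ and $0\le s\le1$, then
$$\big(\min\{c,\ s\underline\rho+(1-s)x\},\ s\overline\rho+(1-s)y\big)\in D(i).$$

Rule (R2) describes a step that takes no time. Rule (R3) describes spending a fraction $s$ of the horizon in a loop. The rules are preserved by intersection. From now on $D$ denotes the smallest such family, and $\hat D$ the smallest such family of convex sets.

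**Lemma 3.1** *Every point of $D(i)$ has distance tending to $0$ from $D_\theta(i)$ as $|\theta|\to0$. The same holds for $\hat D(i)$ and $\hat D_\theta(i)$.*

**Proof.** The points with this property form closed, downward closed sets, which are convex when lotteries are allowed. It suffices to verify the rules for these sets. Lemma 2.1 gives (R1), and the one-step recursions give (R2).

In (R3), the case $\rho=(0,0)$ is trivial, so let ρ be the gain of a $c$-safe loop ℓ through $i$. By closedness we may assume $0<s<1$. Fix $\delta>0$ with $s+3\delta<1$. Play the actions of ℓ until the first stage σ at which one of the following holds, with priority in the order listed:

(a) the last transition had probability zero under ℓ;

(b) $\|\sum_{t<\sigma}\theta_t(r_t-\rho)\|_\infty>\delta$, or $1-m_\sigma\ge s+\delta$;

(c) $1-m_\sigma\ge s$ and $i_\sigma=i$.

For small $|\theta|$ we have $1-m_\sigma\le s+2\delta$, and hence $|\theta^\sigma|\le|\theta|/\delta$. In cases (a) and (b) we can therefore continue with a policy whose lower end is at least $g_{i_\sigma}-\delta$. In case (c) we continue with a policy whose interval is at least $(x-\delta,y-\delta)$.

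Consider any scenario. In case (b) we have $g_{i_\sigma}\ge c$. Applying (2.2) at each stage gives $E[m_\sigma(g_{i_\sigma}-c);\text{(a)}]\ge0$. The expected lower reward is thus at least
$$E[(1-m_\sigma)\underline\rho+m_\sigma Z]-3\delta,$$
where $Z=c$ in cases (a) and (b), and $Z=x$ in case (c). In case (c), $1-m_\sigma$ is within δ of $s$. Since $x\le c$, the displayed quantity is at least $\min\{c,s\underline\rho+(1-s)x\}-5\delta$.

Now let the scenario use the rows of ℓ until σ. Case (a) cannot occur. Each coordinate of $\pm(r-\rho)$ has the form $h_i-p\cdot h$ on ℓ, by the Poisson equation. By Lemma 2.3, the probability of the first event in (b) tends to 0. So does that of the second, which requires avoiding $i$ for at least $\delta/|\theta|-1$ stages. Hence the upper end is at least $s\overline\rho+(1-s)y-5\delta$ for small $|\theta|$. As δ is arbitrary, (R3) follows. □

For the converse we must account for the rewards of an arbitrary policy by safe loops. The next lemma does this one direction at a time. For a Euclidean unit vector $b\in\mathbb R^2_+$, let $G_b(i,c)=\sup_{\rho\in R(i,c)}b\cdot\rho$. This is nonnegative and nonincreasing in $c$.

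**Lemma 3.2** *For each $b$ and $\delta>0$ there are $\eta>0$ and a bounded function $H$ on $S\times[0,1]$, concave in its second variable, such that*
$$b\cdot r(i,a)\le G_b(i,x-\delta)+\delta+H(i,x)-\sum_jp_jH(j,\xi_j) \tag{3.1}$$
*for every move $(i,a,p)$ and all $x\in[0,1]$, $\xi\in[0,1]^S$ satisfying*
$$\xi_j\le g_j+\eta\ \ (j\in S),\qquad x\le\min_{q\in Q(i,a)}q\cdot\xi+\eta. \tag{3.2}$$

**Proof.** Put $\gamma=\delta/3$. We first find, for each $c$, a vector $h^c$ such that
$$b\cdot r(i,a)\le G_b(i,c)+\gamma+h^c_i-p\cdot h^c\quad\text{for all }c\text{-safe moves}. \tag{3.3}$$
If there are no such moves, take $h^c=0$. Otherwise let $V$ be the compact convex hull of the points $(p-1_i,\ b\cdot r(i,a)-G_b(i,c))$ given by these moves. A $c$-safe loop satisfies $b\cdot\rho(\ell)\le G_b(i,c)$ at each of its states. Hence, by Lemma 2.2, $V$ is disjoint from $\{0\}\times[\gamma,\infty)$. Strict separation gives $h$ and $\alpha\ge0$ with $h\cdot u+\alpha w<\alpha\gamma$ for all $(u,w)\in V$. If $\alpha>0$, take $h^c=h/\alpha$. If $\alpha=0$, take a large multiple of $h$.

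Next, let χ be a smooth probability density supported in $[0,\gamma]$, and put
$$h(j,x)=\int h_j^{\gamma\lfloor u/\gamma\rfloor}\chi(x-u)\,du .$$
This is smooth in $x$ and involves only levels in $[x-2\gamma,x]$. Averaging (3.3), we get for every $x$-safe move
$$b\cdot r(i,a)\le G_b(i,x-2\gamma)+\gamma+h(i,x)-\sum_jp_jh(j,x). \tag{3.4}$$

Write $W=\sum_jp_j(\xi_j-x)^2$. We claim that there is $\eta_0>0$ such that (3.2) with $\eta=\eta_0$, together with $W\le\eta_0$, implies
$$b\cdot r(i,a)\le G_b(i,x-3\gamma)+2\gamma+h(i,x)-\sum_jp_jh(j,\xi_j). \tag{3.5}$$
Otherwise, take a convergent sequence of counterexamples with $\eta_0\to0$. Its limit satisfies $\xi\le g$, $x\le\min_qq\cdot\xi$, and $\xi_j=x$ whenever $p_j>0$. These conditions imply that the limiting move is $x$-safe. Along the sequence, the levels $x^{(k)}-3\gamma$ are eventually below $x-2\gamma$. Then (3.4) and the continuity of $h$ give a contradiction.

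Since $h$ is bounded, for large $K$ the inequality (3.5) holds without restriction on $W$ once $KW$ is added to its right side. Enlarge $K$ so that $H(i,x)=h(i,x)-Kx^2$ is concave in $x$. Under (3.2),
$$W=\sum_jp_j\xi_j^2-x^2-2x(p\cdot\xi-x)\le\sum_jp_j\xi_j^2-x^2+2\eta .$$
Taking $\eta=\min\{\eta_0,\gamma/(2K)\}$ proves (3.1). □

**Theorem 3.1** *For every chain and every $i\in S$,*
$$\Delta(D_\theta(i),D(i))\to0\quad\text{and}\quad\Delta(\hat D_\theta(i),\hat D(i))\to0\qquad\text{as }|\theta|\to0,$$
*for both Abel and Cesàro weights.*

**Proof.** By Lemma 3.1 and compactness, it remains to show that $\phi_\theta(i,\pi)$ is close to $D(i)$, uniformly in π. For policies with lotteries, read $\hat D$ for $D$ below.

Fix a small $\delta>0$ and a finite δ-net $B$ of the unit vectors in $\mathbb R_+^2$. Choose $\eta\le\delta$ that works in Lemma 3.2 for all $b\in B$. Fix π and a scenario attaining its upper end. Let $T$ be the first stage with $m_T<\delta$.

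We take $|\theta|\le\delta/2$ small, in a way that does not depend on π. For $t\le T$ we have $|\theta^t|\le2|\theta|/\delta$. So (2.1) and Lemma 2.1 give $x_t\le g_{i_t}+\eta$ for $t\le T$, and (3.2) for $(x_t,\xi_t)$ when $t<T$. By concavity, $E_tH(i_{t+1},x_{t+1})\le\sum_jp_{t,j}H(j,\xi_t(j))$. Lemmas 3.2 and 2.3 now show that, with probability at least $1-\delta$,
$$\sum_{k=t}^{t'}\theta_k\big(b\cdot r_k-G_b(i_k,x_k-\delta)-\delta\big)\le\delta^2\qquad(b\in B,\ t\le t'<T). \tag{3.6}$$

*Step 1: replacing rewards by gains.* We choose $\rho_t\in R(i_t,x_t-\delta)$ as a function of the history so as to control
$$d_t=(\underline d_t,\overline d_t)=\sum_{k<t}\theta_k(r_k-\rho_k).$$
Divide the stages before $T$ into at most $2/\delta$ consecutive blocks, each of weight at most $2\delta$. Let $d$ be the value at the start of a block and $d^+$ its positive part. Choose $b\in B$ with $\big|d^+-|d^+|b\big|\le\delta|d^+|$, in the Euclidean norm. Throughout the block, choose $\rho_t$ with $b\cdot\rho_t\ge G_b(i_t,x_t-\delta)-\delta$.

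Let $f$ be the increment of $d_t$ over an initial part of the block, of weight $w$. Then $|f|\le\sqrt2w$, and (3.6) implies $b\cdot f\le2\delta w+\delta^2$. As $|d^+|\le\sqrt2$,
$$|(d+f)^+|^2\le|d^++f|^2\le|d^+|^2+14\delta w+3\delta^2 .$$
Summing over blocks, we find that (3.6) implies $|d_t^+|\le\varepsilon:=5\sqrt\delta$ for all $t\le T$.

Let σ be the first stage $t\le T$ at which a coordinate of $d_t$ exceeds ε, or $T$ if there is none. Then $P(\sigma<T)\le\delta$. On every history, both coordinates of $d_t$ are at most $\varepsilon+\delta$ for $t\le\sigma$.

*Step 2: applying the rules.* For $t\le\sigma$ put
$$X_t=m_tx_t+\underline d_t-\varepsilon-3\delta,\qquad Y_t=E_t\sum_{t\le k<\sigma}\theta_k\overline\rho_k .$$
The scenario defines $Y_t$ on histories of probability zero as well. Note that $X_t\le m_tx_t-2\delta$. We prove by backward induction that, on every history,
$$(X_t^+,Y_t)/m_t\in D(i_t). \tag{3.7}$$

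For $t=\sigma$ this follows from (R1). Let $t<\sigma$. Since $d_{t+1}$ does not depend on $i_{t+1}$, (2.1) shows that the minimum over $q$ of the expectation of $X_{t+1}$ is $X_t-\theta_t\underline\rho_t$. Average over the next lottery, if there is one, using convexity. Then (R2) and downward closure give
$$\big((X_t-\theta_t\underline\rho_t)^+,\ Y_t-\theta_t\overline\rho_t\big)/m_{t+1}\in D(i_t).$$
Put $c=(x_t-\delta)^+$. We have $\rho_t\in R(i_t,c)$ and
$$X_t\le m_tx_t-2\delta\le m_{t+1}x_t-\delta\le m_{t+1}c .$$
So (R3) applies with $s=\theta_t/m_t$. As $X_t^+/m_t\le c$, the resulting point dominates $(X_t^+,Y_t)/m_t$. This proves (3.7).

Finally, $EX_1=\underline\phi_\theta(i,\pi)-\varepsilon-3\delta$, and
$$EY_1=E\Big[\sum_{k<\sigma}\theta_k\overline r_k-\overline d_\sigma\Big]\ge\overline\phi_\theta(i,\pi)-\varepsilon-3\delta .$$
Hence $\phi_\theta(i,\pi)$ is within $\varepsilon+3\delta$ of $D(i)$. □

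**Corollary 3.1** (i) *For every continuous nondecreasing function $u$ on $[0,1]^2$, $\sup_\pi u(\phi_\theta(i,\pi))$ converges to $\max_{D(i)}u$. In particular this holds for the Hurwicz criteria $u(x,y)=\alpha x+(1-\alpha)y$, $0\le\alpha\le1$.*

(ii) *In the model of [11], under its primitivity assumption, let $[\underline\psi(f),\overline\psi(f)]$ be the limiting interval of the stationary policy $f$. Then*
$$D(i)=[0,\max_f\underline\psi(f)]\times[0,\max_f\overline\psi(f)].$$

**Proof.** Part (i) is immediate. For (ii), $v_\beta$ is attained by a stationary policy. So [11, Corollary 3.1] shows that every $g_i$ equals $c^*=\max_f\underline\psi(f)$, and that the largest gain of a loop is $\max_f\overline\psi(f)$. Every loop passes through all states, and it is $c$-safe exactly when $c\le c^*$. The rectangle therefore satisfies the rules, and (R3) with $s=1$ produces its corner. □

## 4. The Rate of Convergence

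In this section the chain is polyhedral, the weights are Abel weights, and lotteries are allowed. The letters $K$ and κ denote positive constants that depend only on the chain and may change from line to line. Let $\lambda_0$ be small, let $\lambda=1-\beta\le\lambda_0$, and put
$$\varepsilon=\sqrt{\lambda_0\log(1/\lambda_0)} .$$

Let $\mathcal E$ be the finite set of moves $(i,a,p)$ in which $p$ is a vertex of $Q(i,a)$. For $\Gamma\subset\mathcal E$, let $\Gamma^\circ$ be the union of the loops contained in Γ. The states on these loops split into *classes*, each closed and strongly connected under the moves of $\Gamma^\circ$.

**Lemma 4.1** (i) *There is a vector $h^\Gamma$ with $h^\Gamma_i-p\cdot h^\Gamma\ge0$ on Γ and $h^\Gamma_i-p\cdot h^\Gamma\ge1$ on $\Gamma\setminus\Gamma^\circ$.*

(ii) *For each class $C$ and $j\in C$, there are a vector $h$ and a move of $\Gamma^\circ$ at each state of $C\setminus\{j\}$ such that $h_i-p\cdot h=1$ for these moves.*

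**Proof.** By Lemma 2.2, a nonnegative measure on Γ satisfying the balance equation is supported in $\Gamma^\circ$. Farkas' lemma then gives (i). For (ii), choose moves that reduce the graph distance to $j$ with positive probability, and let $h$ be the expected hitting time of $j$. □

Using the moves in (ii) until $j$ is reached will be called *travelling* to $j$.

Fix a policy π and a scenario τ attaining its upper end. By the recursion for the upper end, we may assume that τ always uses vertices. Let $e_t\in\mathcal E$ be the move at stage $t$.

For $e\in\mathcal E$, let $c(e)$ be the largest $c$ for which $e$ is $c$-safe. Starting from $\Gamma_0=\mathcal E$, define $\Gamma_t$ as follows. Include $e$ if $x_t\le c(e)+\varepsilon$, exclude it if $x_t\ge c(e)+2\varepsilon$, and otherwise keep its status in $\Gamma_{t-1}$. Call stage $t$ *critical* if $e_t\notin\Gamma_t^\circ$ or $\Gamma_t\ne\Gamma_{t-1}$.

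**Lemma 4.2** *With probability at least $1-K\varepsilon$,*
$$\lambda_0\sum\{m_t\mid t\text{ critical},\ m_t>\varepsilon\}\le K\varepsilon .$$

**Proof.** Let $N=\lceil1/\lambda\rceil$. We show that, after any history, the expected number of critical stages among the next $N$ is at most $K/\varepsilon$. By (2.1), $E_tx_{t+1}\ge x_t-\lambda$. There are three kinds of stages to count.

*Changes of $\Gamma_t$.* Fix $e$, and sum $x_{t+1}-x_t$ over the stages with $e\notin\Gamma_t$. The expectation is at least $-\lambda N$. Each complete period of exclusion contributes at most $-\varepsilon$, and the incomplete periods contribute at most 2 in all. So the expected number of changes is at most $K/\varepsilon$.

*Stages with $e_t\notin\Gamma_t$.* Write $e_t=e=(i,a,p)$ and $u=x_t-c(e)>\varepsilon$. At level $c(e)$, one of the conditions in (2.2) is binding. One possibility is that $g_j=c(e)$ for some $j$ with $p_j>0$, and then $\xi_t(j)\le c(e)+K\lambda$. The other is that a vertex $q$ puts mass $\mu>0$ outside the support of $p$, and the conditional mean of $g$ there is $c(e)$. Then (2.1) gives
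$$\sum_{j:\,p_j>0}q_j(\xi_t(j)-x_t)\ge\mu u-K\lambda .$$
In both cases, $|\xi_t(j)-x_t|\ge\kappa u$ for some $j$ with $p_j\ge\kappa$, where we take $\kappa\le1$.

Let ψ be a function with $\psi''(z)=\varepsilon/(z^2+\varepsilon^2)$ and $0\le\psi'\le4$. Put $F(x)=\sum_{e'\in\mathcal E}\psi(x-c(e'))$. Since $\psi''\ge\varepsilon/(5u^2)$ on $[0,2u]$, convexity gives
$$E_tF(x_{t+1})\ge F(x_t)-K\lambda+\kappa\varepsilon\,\mathbf 1\{e_t\notin\Gamma_t\}.$$
The oscillation of $F$ on $[0,1]$ is at most $K$. So the expected number of these stages is at most $K/\varepsilon$.

*Stages with $e_t\in\Gamma_t\setminus\Gamma_t^\circ$.* Sum $h^{\Gamma_t}(i_t)-p_t\cdot h^{\Gamma_t}$. In expectation this telescopes, up to $K$ for each change of $\Gamma_t$. Lemma 4.1(i) and the two preceding estimates give the bound $K/\varepsilon$.

Apply Markov's inequality repeatedly at stopping times. The number of critical stages in a window of $N$ stages then exceeds $kK/\varepsilon$ with probability at most $2^{-k}$. Take $k=\lceil\log_2(1/\lambda_0)\rceil$. The stages with $m_t>\varepsilon$ lie in $O(\log(1/\lambda_0))$ consecutive windows, and $m_t\le\exp(-w)$ in window number $w=0,1,\dots$. A union bound and the relation $\lambda_0k/\varepsilon\le K\varepsilon$ finish the proof. □

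**Theorem 4.1** *For every polyhedral chain there is $K$ such that*
$$\Delta(\hat D_\beta(i),\hat D(i))\le K\sqrt{(1-\beta)|\log(1-\beta)|}\qquad(i\in S,\ 1/2\le\beta<1).$$

**Proof.** Let both $1-\beta$ and $1-\beta'$ be at most $\lambda_0$. Given π, we construct $\pi'$ with $\phi_{\beta'}(i,\pi')\ge\phi_\beta(i,\pi)-K\varepsilon$ in both coordinates. By symmetry, this gives $\Delta(\hat D_\beta(i),\hat D_{\beta'}(i))\le K\varepsilon$. Taking $\lambda_0=1-\beta$ and letting $\beta'\to1$ then proves the theorem.

*Step 1: the policy.* The policy $\pi'$ maintains a *virtual* history of π, weighted by β, alongside the *real* history, weighted by $\beta'$. The symbols $t,m_t,x_t,e_t,\Gamma_t$ refer to the virtual history. Put
$$Y_t=\sum_{k<t}\theta_k\underline r_k+m_tx_t .$$
By (2.1), this is a submartingale under every scenario.

Play proceeds in rounds. At the start of a round the two histories are in the same state $i_t$, and the virtual lottery of stage $t$ has been drawn.

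If $e_t\notin\Gamma_t^\circ$, the round is *short*. We play $a_t$, append the real next state to the virtual history, and draw the next virtual lottery. This counts as one step.

Otherwise the round is *long*, of type $(\Gamma,C)$, where $\Gamma=\Gamma_t$ and $C$ is the class of $i_t$. Each type has a *ledger*, which is a nonnegative measure on moves, initially zero. A long round has two parts.

1. While the support of the ledger contains a loop ℓ, subtract the largest possible multiple $w\nu_\ell$. This happens at most $|\mathcal E|$ times. For each pair $(\ell,w)$ so obtained, travel to ℓ and follow it until the real weight spent on it reaches $w$.

2. Consider the virtual continuation under $(\pi,\tau)$ up to the first stage $t'>t$ that is critical or satisfies $m_t-m_{t'}\ge\varepsilon$. It stays in $C$. List the possible values of $i_{t'}$ as $j_1,j_2,\dots$, with probabilities $P_1,P_2,\dots>0$, in such a way that $y_l=E_t[Y_{t'}\mid i_{t'}=j_l]$ is nonincreasing. Travel to $j_1,j_2,\dots$ in turn. On arrival at $j_l$, accept it with probability $P_l/\sum_{k\ge l}P_k$. On acceptance, draw the virtual continuation conditionally on $i_{t'}=j_l$, add the weight $\theta_k$ at $e_k$ to the ledger for $t\le k<t'$, and end the round.

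The *total* of a history is the weighted sum of the vectors $(1,\underline r,\overline r)$ along it. The *gap* is the distance, in the maximum norm, between the real total so far and the virtual total before the current round. It changes by at most $2\varepsilon$ at each real step or change of round.

Let $K_1\ge1$ be a constant to be chosen. We stop the construction, and switch to a policy attaining $v_{\beta'}$, as soon as one of the following occurs:

(a) in a long round, a real transition has probability zero under the move being used;

(b) the gap exceeds $K_1\varepsilon$;

(c) a round starts with $m_t\le2K_1\varepsilon$.

Before stopping, the remaining real weight lies between $m_t/2$ and $2m_t$. Hence the construction stops within a bounded time. Let $t^*$ be the virtual stage at the start of the last round.

*Step 2: the lower end.* Consider any real scenario. If we stop at the start of a round, the current state has $g\ge x_{t^*}-K\lambda$. If we stop inside a long round, all moves used in that round are $(x_{t^*}-2\varepsilon)$-safe. So the current state has $g\ge x_{t^*}-2\varepsilon$, and in case (a) this holds in conditional mean by (2.2). The gap is at most $(K_1+2)\varepsilon$. By Lemma 2.1, the expected lower reward is at least $EY_{t^*}-KK_1\varepsilon$.

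We claim that no round decreases the expectation of $Y$, where an interrupted round leaves $Y$ unchanged. For short rounds this is (2.1). A long round is completed at $j_l$ with probability $P_ls_l$, where $s_l$ is the product of the conditional probabilities of getting through part 1 and the first $l$ journeys of part 2. Thus $s_1\ge s_2\ge\cdots$, and Chebyshev's sum inequality gives
$$\sum_lP_ls_l(y_l-Y_t)\ge\Big(\sum_lP_ls_l\Big)\sum_lP_l(y_l-Y_t)\ge0 .$$
Hence $EY_{t^*}\ge EY_1=\underline\phi_\beta(i,\pi)$.

*Step 3: the upper end.* Let the real scenario use the row of the move being played. Then (a) never occurs. The virtual history, continued by further draws after stopping, has the law given by $(\pi,\tau)$.

At most $1/\varepsilon$ rounds end because $m_t-m_{t'}\ge\varepsilon$. Every other completed round begins or ends at a critical stage. By Lemma 4.2, with probability at least $1-K\varepsilon$,
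$$\lambda_0\sum_{\text{rounds}}m_t\le K\varepsilon. \tag{4.1}$$

We use the following consequence of Lemma 2.3. Consider a weighted sum of terms $h_i-p\cdot h$ over at most $K$ runs of consecutive stages per round, where $h$ is fixed at the start of each run and comes from a fixed finite list. By (4.1), its telescoping part is at most $K\varepsilon$. Its martingale part is at most $K\varepsilon$ at all times, except with probability $2\lambda_0$. This applies to real runs as well as virtual ones, since a real stage has weight at most $2\lambda_0m_t$.

The gap has four sources.

* Short rounds and the rounding of the weights $w$ contribute at most $K\varepsilon$, by (4.1).
* The real weight spent travelling is a sum of the above form, by Lemma 4.1(ii).
* So is each coordinate of $\pm(r-\rho(\ell))$, summed with weights over the stages spent following loops, by the Poisson equation.
* The remaining source is virtual weight that has entered a ledger but has not yet been played. After the subtractions in part 1, the support $\Gamma'$ of a ledger contains no loop. By Lemma 4.1(i), its mass is at most the integral of $h^{\Gamma'}_i-p\cdot h^{\Gamma'}$ against it. Subtracting $w\nu_\ell$ does not change this integral. So the integral is a sum of the above form, taken over the virtual runs of that type, and there are finitely many choices of the type and of $\Gamma'$. At most $2\varepsilon$ is added before the next subtractions.

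Consequently, with probability at least $1-K\varepsilon$, the gap is at most $K_0\varepsilon$ up to and including the stopping time, where $K_0$ does not depend on $K_1$. Choose $K_1>K_0$. On this event the construction stops by (c), and the real upper reward is at least the entire virtual upper reward minus $3K_1\varepsilon$. Taking expectations completes the proof. □

**Theorem 4.2** *There are an interval chain with three states and interval-valued rewards, a state $i$, and $\kappa>0$ such that, for all β near $1$, both $\Delta(\hat D_\beta(i),\hat D(i))$ and $\Delta(D_\beta(i),D(i))$ are at least $\kappa\sqrt{(1-\beta)|\log(1-\beta)|}$.*

**Proof.** In state $k\in\{0,1\}$, a risky action has reward $(k,1)$. It leads to state 1 with a probability in $[1/4,1/2]$, and otherwise to state 0. A safe action has reward $(1/2,1/2)$ and leads to an absorbing state with the same reward. Here $g\equiv1/2$. The loop with probabilities $1/2$ gives $(1/2,1)\in D(0)\subset\hat D(0)$ by (R3).

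Suppose that a policy with lotteries has $\phi_\beta(0,\pi)\ge(1/2-d,1-d)$, where we may assume $0<d\le\lambda^{1/4}$. Let σ be the stage at which it first uses the safe action, and let $N=\lceil1/\lambda\rceil$, so that $\beta^N\ge1/8$. Write the probability chosen by a scenario at stage $t$ as $1/2-u_t$. The bound on the lower end gives, for every scenario,
$$E\sum_{t<\sigma}\theta_{t+1}u_t\le d+\lambda. \tag{4.2}$$
A scenario attaining the upper end has $Em_\sigma\le2d$, so its law $P$ satisfies $P(\sigma\le N)\le16d$.

Replace its $u_t$ by $\max\{u_t,\delta\}$, where $\delta=16(d+\lambda)\le1/4$, and call the new law $P'$. By (4.2), $P'(\sigma\le N)\ge1/2$. Over the first $N$ stages, the relative entropy of $P'$ with respect to $P$ is at most $6N\delta^2$. The data processing inequality gives
$$6N\delta^2\ge\tfrac12\log\frac1{16d}-\log2 .$$
Since $d\le\lambda^{1/4}$, it follows that $d\ge\kappa\sqrt{\lambda\log(1/\lambda)}$ for small λ. □

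## 5. Markov Policies

The policies constructed above react to the observed rewards. The next theorem shows that convergence can fail when this is not allowed. For convenience we use rewards in $[0,2]$.

**Theorem 5.1** *There are an interval chain with twelve states, two actions and $\underline r=\overline r$, and a state $o$, such that*
$$\sup_{\pi\text{ Markov}}\tfrac12\big(\underline\phi_\beta(o,\pi)+\overline\phi_\beta(o,\pi)\big)$$
*has both $9/8$ and $13/12$ as limit points when $\beta\to1$. Hence the region attainable by deterministic Markov policies does not converge.*

**Proof.** The states are $o,o_1,o_2$, three absorbing states $\omega_0,\omega_1,\omega_2$, two *gates* $u_0,u_1$, and four *inner* states $(k,l)\in\{0,1\}^2$. The data are in Table 1. All lower bounds, and all upper bounds not listed, are zero.

**Table 1** A chain whose Markov frontier oscillates

| State | Action | Reward | Upper bounds on transition probabilities |
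|---|---|---|---|
| $o$ | either | 0 | $o_1$: 1, $o_2$: 1 |
| $o_1$ | either | 0 | $\omega_2$: 1/2, $u_0$: 1/2 |
| $o_2$ | either | 0 | $\omega_0$: 1/2, $(0,0)$: 1/2 |
| $\omega_k$ | either | $k$ | $\omega_k$: 1 |
| $u_0,u_1$ | 0 (stay) | 2 | $u_0$: 1, $u_1$: 1, $\omega_0$: 1 |
| $u_0,u_1$ | 1 (quit) | 1 | $\omega_1$: 1 |
| $(k,1)$ | 0 | $k$ | $(k,1)$: 1/4, $(k,0)$: 3/4, $u_1$: 1 |
| $(k,0)$ | 0 | $k$ | $(k,0)$: 1, $u_1$: 1 |
| $(k,1)$ | 1 | $k$ | $\omega_{1-k}$: 1, $u_0$: 1 |
| $(k,0)$ | 1 | $k$ | $(0,1)$: 1, $(1,1)$: 1, $u_0$: 1 |

Put $\lambda=1-\beta$. Renumber time so that $u_0$ and $(0,0)$ are entered at time 1. For a Markov policy, let $L_t$ and $U_t$ be the normalized lower and upper values from time $t$. All values at $o_1$ are at least β, and all values at $o_2$ are at most β. Hence
$$\underline\phi_\beta(o,\pi)+\overline\phi_\beta(o,\pi)=\tfrac12\beta^2\big(2+L_1(0,0)+U_1(u_0)\big). \tag{5.1}$$

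*Step 1: an auxiliary problem.* Given a binary sequence $(a_t)$, let $W_t\in[0,1]$ be the lower values of the inner states when all four use $a_t$ at time $t$ and transitions to the gates are forbidden.

Divide the sequence into blocks, each consisting of $m\ge0$ zeros followed by a one. Suppose that the scenario may choose between $(0,1)$ and $(1,1)$ at the start of a block. Put $\gamma=\beta^{m+1}$ and $p=4^{-m}$. The values $v$ and $v'$ at the start of this block and of the next satisfy
$$v=\min\{\gamma p,\,1-\gamma\}+\gamma(1-p)v' .$$
Thus $v$ is a convex combination of $v'$, with weight at most β, and of
$$F_m=\frac{\min\{z_m,1\}}{1+z_m},\qquad z_m=\frac{\beta^{m+1}4^{-m}}{1-\beta^{m+1}} .$$
An infinite block of zeros has value 0. So the best value of $v$ is $w_\beta=\max_mF_m$, and it is attained by repeating one block. It follows that $W_1(0,0)\le w_\beta$ for every sequence. Starting with $a_1=1$, we can attain $W_1(0,0)=\beta w_\beta$.

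*Step 2: reduction to the auxiliary problem.* The lower value of a gate is $2\lambda$ when it stays and 1 when it quits. At an inner state, action $a$ permits a transition to the gate $u_{1-a}$.

Given $(a_t)$, use $a_t$ at all inner states at time $t$. Let $u_0$ stay at time 1. At time $t+1$, let $u_{a_t}$ stay and let the other gate quit. A minimizing scenario gains nothing by entering a gate that quits, so $L_1(0,0)=W_1(0,0)$. A maximizing scenario can follow the gates that stay, so $U_1(u_0)=2$.

Conversely, take any Markov policy. Let $T=1$ if $u_0$ quits at time 1. Otherwise let $T\le\infty$ be the first time at which both gates quit. Then $U_1(u_0)=2-\beta^{T-1}$.

For $t\le T-2$, choose $a_t$ so that $u_{a_t}$ stays at time $t+1$, and extend the sequence arbitrarily. An inner state that uses $1-a_t$ at such a time has lower value at most $3\lambda$. At an inner state that uses $a_t$, the scenario can imitate the auxiliary problem. Also $L_t\le1$ at all inner states. Backward induction therefore gives
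$$L_t\le W_t+3\lambda+\beta^{T-1-t}\qquad(t\le T-1)$$
on the inner states. For $T=\infty$, use finite horizons and pass to the limit. In every case, including $T=1$, we obtain $L_1(0,0)+U_1(u_0)\le2+w_\beta+O(\lambda)$.

By (5.1), the supremum in the theorem is $1+w_\beta/4+O(\lambda)$.

*Step 3: oscillation.* For each $m$, $z_m$ increases continuously from 0 to ∞ as β runs through $(0,1)$. Moreover $z_{m+1}<z_m/4$. At the β for which $z_m=1$, we have $w_\beta=1/2$. At the β for which $z_m=2$, no $z_k$ lies in $(1/2,2)$, so $w_\beta=1/3$. In both cases $1-\beta\le4^{-m}$. Letting $m\to\infty$ proves the theorem. □

**Remark** The chain in Table 1 does not satisfy the primitivity assumption of [11], and we leave open whether the Markov region can diverge under that assumption. We have not proved an upper bound on the rate without lotteries. Nor do we claim that the order in Theorem 4.1 is exact when $\underline r=\overline r$.

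We close with a numerical example, which shows that optimization cannot be interchanged with the passage to the limit. There are two states 1 and 2, and three absorbing states with rewards $0$, $1/4$ and $1$. All rewards are exact. The actions at states 1 and 2 are in Table 2.

**Table 2** Waiting before a gamble

| Action | Reward at 1 | Reward at 2 | Next state |
|---|---|---|---|
| wait | 0 | 1/2 | any distribution on $\{1,2\}$ |
| sell | 1/4 | 1/4 | the absorbing state with reward 1/4 |
| gamble | 0 | 0 | any distribution on the absorbing states with rewards 0 and 1 |

Here $g_1=g_2=1/4$. Gambling gives $(0,1)\in D(2)$. Waiting at state 2 is a $1/4$-safe loop with gain $(1/2,1/2)$, so (R3) gives the points $(s/2,1-s/2)$ for $0\le s\le1/2$. Assign the set below to states 1 and 2, and the square $[0,r]^2$ to the absorbing state with reward $r$. This family satisfies all three rules, so
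$$D(2)=\{(x,y)\in[0,1]^2\mid x\le1/4,\ x+y\le1\}.$$
In particular, $[1/4,3/4]$ is a limit of discounted intervals. It is approached by waiting for half of the total weight, selling if state 1 appears, and gambling otherwise.

Now fix a policy without lotteries, independent of β. If it gambles after some possible history, a scenario can force that history, and its lower end tends to 0. If it never gambles, its upper end is at most $1/2$. Thus the Hurwicz criterion with $\alpha=3/5$ has limiting optimal value $9/20$, while no such fixed policy achieves more than $2/5$ in the limit.

## References

[1] A. Abate, T. Badings, G. De Giacomo and F. Fabiano: Best-effort policies for robust Markov decision processes. arXiv:2508.07790 (2025).

[2] D. Abreu, D. Pearce and E. Stacchetti: Toward a theory of discounted repeated games with imperfect monitoring. *Econometrica*, **58** (1990) 1041–1063.

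[3] J. Bather: Optimal decision procedures for finite Markov chains, Part III: General convex systems. *Advances in Applied Probability*, **5** (1973) 541–553.

[4] D. Blackwell: An analog of the minimax theorem for vector payoffs. *Pacific Journal of Mathematics*, **6** (1956) 1–8.

[5] D. Blackwell and T. S. Ferguson: The big match. *Annals of Mathematical Statistics*, **39** (1968) 159–163.

[6] V. Bruyère, E. Filiot, M. Randour and J.-F. Raskin: Meet your expectations with guarantees: Beyond worst-case synthesis in quantitative games. *Information and Computation*, **254** (2017) 259–295.

[7] R. Givan, S. Leach and T. Dean: Bounded-parameter Markov decision processes. *Artificial Intelligence*, **122** (2000) 71–109.

[8] J. Grand-Clément, M. Petrik and N. Vieille: Beyond discounted returns: Robust Markov decision processes with average and Blackwell optimality. arXiv:2312.03618 (2023).

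[9] D. J. Hartfiel: *Markov Set-Chains* (Springer-Verlag, Berlin, 1998).

[10] M. Hosaka, M. Horiguchi and M. Kurano: Controlled Markov set-chains under average criteria. *Applied Mathematics and Computation*, **120** (2001) 195–209.

[11] M. Hosaka and M. Kurano: Non-discounted optimal policies in controlled Markov set-chains. *Journal of the Operations Research Society of Japan*, **42**, No. 3 (1999).

[12] E. Kohlberg: Invariant half-lines of nonexpansive piecewise-linear transformations. *Mathematics of Operations Research*, **5** (1980) 366–372.

[13] M. Kurano, J. Song, M. Hosaka and Y. Huang: Controlled Markov set-chains with discounting. *Journal of Applied Probability*, **35** (1998) 293–302.

[14] R. Radner: Repeated principal-agent games with discounting. *Econometrica*, **53** (1985) 1173–1198.

[15] J. Renault and B. Ziliotto: Hidden stochastic games and limit equilibrium payoffs. arXiv:1407.3028 (2014).

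[16] D. Scheftelowitsch, P. Buchholz, V. Hashemi and H. Hermanns: Multi-objective approaches to Markov decision processes with uncertain transition parameters. arXiv:1710.08986 (2017).

[17] A. Tewari and P. L. Bartlett: Bounded parameter Markov decision processes with average reward criterion. *Learning Theory, COLT 2007* (Springer-Verlag, Berlin, 2007), 263–277.

[18] Y. Wang and G. Atia: Vector Bellman theory for multichain robust average-reward Markov decision processes. arXiv:2609.28792 (2026).

[19] B. Ziliotto: A Tauberian theorem for nonexpansive operators and applications to zero-sum stochastic games. *Mathematics of Operations Research*, **41** (2016) 1522–1534.

[20] B. Ziliotto: Zero-sum repeated games: Counterexamples to the existence of the asymptotic value and the conjecture maxmin = lim $v_n$. *Annals of Probability*, **44** (2016) 1107–1133.
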